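# A short proof that reversible deep Koopman models are universal approximators

Claude

*Autonomous unpublished manuscript*

## Abstract

Reversible Markov processes can be learned from non-equilibrium data with the deep Koopman models of Mardt, Pasquali, Noé and Wu. Their universal approximation theorem bounds the error of the best model by an eigenvalue tail times two density-ratio constants. Here we derive this theorem, with the same dimension and constants, from one operator identity: the error is a diagonal operator placed between two inclusion maps. The argument needs neither a series expansion of the transition density nor an integral formula for the error, and its model obeys all normalization constraints. We also prove the accompanying equilibrium result directly and show that the constant in the bound is sharp.

**Keywords:** Koopman operator, Markov state model, reversibility, universal approximation, Hilbert–Schmidt norm

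## 1. Introduction

The slow kinetics of a stochastic system, such as a molecule in a heat bath, are often summarized by a small matrix acting on a few features of the state. Markov state models (MSMs) use indicator functions as features (Schütte et al., 1999). Variational principles score general features (Noé and Nüske, 2013; Wu and Noé, 2020), and VAMPnets train neural networks on such scores (Mardt et al., 2018).

A model of reversible dynamics should itself be reversible. Symmetrizing the covariance matrices achieves this (Chen et al., 2019), but causes a bias when the data are out of equilibrium. Koopman reweighting corrects the bias by expanding the ratio of equilibrium to sampling density in the features (Wu et al., 2017). Mardt et al. (2020) built this reweighting into a deep model and proved that it is a universal approximator for reversible processes. Later work quotes their theorem (Mardt and Noé, 2021) or builds on their model (Raddi and Voelz, 2026). We know of no other proof.

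The original proof is already short. It uses the leading eigenfunctions and the density ratio as features, and then estimates a weighted double integral of a squared eigenfunction series. We keep the choice of features, which is the idea of Mardt et al., and remove the integral estimate. The two hypotheses of the theorem say exactly that two inclusion maps between $L^2$ spaces are bounded, and the result follows by multiplying norms.

This note makes the following **contributions**:

1. We prove the universal approximation theorem, Proposition 1 of Mardt et al. (2020), by factoring the error operator.
2. We prove their Proposition 2 from the same construction, without invoking the variational principle for Markov processes (VAMP).
3. We show by two examples that the constant is sharp and that the bound does not extend to non-negative models.

## 2. Theory

### 2.1 The Koopman operator in and out of equilibrium

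Let $p_\tau(x,y)$ be a transition density in detailed balance with the stationary density $\mu$. In the data, $x_t$ has density $\rho_0$ and $x_{t+\tau}$ has density $\rho_1(y)=\int\rho_0(x)p_\tau(x,y)\,dx$. We take $\mu$ and $\rho_1$ to be positive. By Jensen's inequality, the formula $f\mapsto\int p_\tau(\cdot,y)f(y)\,dy$ defines two contractions,

$$
\mathcal K:L^2(\rho_1)\to L^2(\rho_0),\qquad \mathcal K_\mu:L^2(\mu)\to L^2(\mu).
$$

The first is the Koopman operator to be approximated. The second is self-adjoint and supplies the eigenvalues. As in Mardt et al. (2020), we assume that $L^2(\mu)$ has an orthonormal basis of eigenfunctions,

$$
\mathcal K_\mu\varphi_i=\lambda_i\varphi_i,\qquad \varphi_1\equiv1,\quad\lambda_1=1 .
$$

This holds whenever $\mathcal K_\mu$ is compact. For $d\ge1$, let $P$ be the orthogonal projection of $L^2(\mu)$ onto $\operatorname{span}(\varphi_1,\dots,\varphi_d)$.

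### 2.2 The Hilbert–Schmidt norm

Errors are measured by $\|T\|_{\rm HS}^2=\sum_j\|Te_j\|^2=\sum_{j,k}\langle Te_j,e'_k\rangle^2$, where $(e_j)$ and $(e'_k)$ are orthonormal bases of the domain and the target space. The double sum shows that the norm is independent of the bases and unchanged by taking adjoints. The single sum gives $\|AT\|_{\rm HS}\le\|A\|\,\|T\|_{\rm HS}$. Together they give the familiar ideal property (see Simon, 2005),

$$
\|ATB\|_{\rm HS}\le\|A\|\,\|T\|_{\rm HS}\,\|B\|. \tag{1}
$$

## 3. Deep Markov model with physical constraints

### 3.1 Transition model

An $m$-dimensional model in the sense of Mardt et al. (2020) consists of features $\boldsymbol\chi=(\chi_1,\dots,\chi_m)^T$, a vector $\mathbf u\in\mathbb R^m$ and a matrix $\mathbf S\in\mathbb R^{m\times m}$. With $\boldsymbol\gamma=\boldsymbol\chi\boldsymbol\chi^T\mathbf u$, its transition density and Koopman operator are

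$$
\hat p_\tau(x,y)=\boldsymbol\chi(x)^T\mathbf S\,\boldsymbol\gamma(y)\rho_1(y),\qquad
\hat{\mathcal K}f=\boldsymbol\chi^T\mathbf S\,\mathbb E_{\rho_1}[\boldsymbol\gamma f]. \tag{2}
$$

As in the original proof, the features are not tied to a network architecture. They may be any functions with $\chi_a\in L^2(\rho_0)$ and $\gamma_a\in L^2(\rho_1)$. The model is *normalized* if

$$
\boldsymbol\chi^T\mathbf 1\equiv1,\qquad \mathbb E_{\rho_1}[\boldsymbol\chi^T\mathbf u]=1,\qquad \mathbf S\,\mathbb E_{\rho_1}[\boldsymbol\gamma]=\mathbf 1, \tag{3}
$$

and *reversible* if $\mathbf S=\mathbf S^T$. A model with both properties satisfies detailed balance with the stationary density $(\boldsymbol\chi^T\mathbf u)\rho_1$.

### 3.2 Loss function

Models are ranked by the VAMP-E score

$$
\mathcal R_E=\operatorname{tr}\big[\,2\mathbf S^T\mathbf C_{\chi\gamma}-\mathbf S^T\mathbf C_{\chi\chi}\mathbf S\mathbf C_{\gamma\gamma}\big],
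$$

where $\mathbf C_{\chi\gamma}$, $\mathbf C_{\chi\chi}$ and $\mathbf C_{\gamma\gamma}$ have entries $\langle\chi_a,\mathcal K\gamma_b\rangle_{\rho_0}$, $\langle\chi_a,\chi_b\rangle_{\rho_0}$ and $\langle\gamma_a,\gamma_b\rangle_{\rho_1}$. The sign is that of Wu and Noé (2020), for which larger is better. It is misprinted in the arXiv version of Mardt et al. (2020).

We use the relation of Wu and Noé between score and error in the following form. For every orthonormal basis $(e_j)$ of $L^2(\rho_1)$,

$$
\mathcal R_E=\sum_j\Big(\|\mathcal Ke_j\|_{\rho_0}^2-\|(\mathcal K-\hat{\mathcal K})e_j\|_{\rho_0}^2\Big). \tag{4}
$$

**Proof of the score identity.** The $j$-th term is $\langle\hat{\mathcal K}e_j,Te_j\rangle_{\rho_0}$ with $T=2\mathcal K-\hat{\mathcal K}$. By (2) and Parseval's identity, these terms sum absolutely to $\sum_{a,b}S_{ab}\langle\chi_a,T\gamma_b\rangle_{\rho_0}=\mathcal R_E$. ∎

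## 4. Universal approximation follows by factoring the error through equilibrium

The two propositions below carry the same numbers as in Mardt et al. (2020). They are proved in Appendices 7.1–7.3.

**Proposition 1.** *Suppose that*

$$
\rho_0\le C_0\,\mu,\qquad \mu\le C_1\,\rho_1 . \tag{5}
$$

*Then there is a normalized reversible model of dimension $d+1$, with stationary density $\mu$, such that*

$$
\|\hat{\mathcal K}-\mathcal K\|_{\rm HS}^2\le C_0C_1\sum_{i>d}\lambda_i^2 . \tag{6}
$$

*Every model with at least the same VAMP-E score also satisfies (6). In particular, (6) holds for any $(d+1)$-dimensional model of largest score, whether or not normalization and reversibility are imposed in the maximization.*

The eigenvalues after $\lambda_1$ may be listed in any order here. Condition (5) says that the inclusions $f\mapsto f$,

$$
L^2(\rho_1)\xrightarrow{\;J_1\;}L^2(\mu)\xrightarrow{\;J_0\;}L^2(\rho_0),
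$$

satisfy $\|J_1\|^2\le C_1$ and $\|J_0\|^2\le C_0$. The model will be chosen so that

$$
\mathcal K-\hat{\mathcal K}=J_0\;\mathcal K_\mu(I-P)\;J_1 . \tag{7}
$$

The three factors in (7) give the three factors in (6).

For equilibrium data, $d$ features suffice and the best score is known exactly.

**Proposition 2.** *Suppose that $\rho_0=\rho_1=\mu$ and $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Then every $d$-dimensional model satisfies*

$$
\mathcal R_E\le\sum_{i\le d}\lambda_i^2 .
$$

*If $\operatorname{span}(\chi_1,\dots,\chi_d)=\operatorname{span}(\varphi_1,\dots,\varphi_d)$, then equality holds for some $\mathbf u$ and some symmetric $\mathbf S$. If also $\boldsymbol\chi^T\mathbf 1\equiv1$, this model can be taken to be normalized.*

## 5. Results

**Overview.** We record one by-product of (7) and examine two chains that mark the limits of the propositions. The proofs in the appendix do not use this section.

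**Compactness suffices for approximation in operator norm.** Taking operator norms in (7) gives

$$
\|\hat{\mathcal K}-\mathcal K\|\le\sqrt{C_0C_1}\,\sup_{i>d}|\lambda_i|
$$

for the constructed model. This tends to zero whenever $\mathcal K_\mu$ is compact, even if the right side of (6) is infinite for every $d$.

**The constant $C_0C_1$ is sharp.** Consider the walk on a star with $N$ leaves that stays put with probability $\delta\in(0,1/3)$ and otherwise moves to a uniformly chosen neighbor. Its stationary law gives mass $1/2$ to the hub. The eigenvalues are $1$, $2\delta-1$ and $\delta$. The eigenspace $W$ of $\delta$ consists of the functions that vanish at the hub and sum to zero, and has dimension $N-1$.

Let $\rho_0$ be uniform on the leaves. Then $\rho_1=\delta\rho_0$ on the leaves, and (5) holds with $C_0=2$ and $C_1=1/(2\delta)$. For $2\le d\le N-2$, the right side of (6) is $(N+1-d)\delta$.

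On the other hand, $\|\mathcal Kf\|_{\rho_0}^2=\delta\|f\|_{\rho_1}^2$ for $f\in W$. The operator of any $(d+1)$-dimensional model vanishes on a subspace of $W$ of dimension at least $N-d-2$, so its squared error is at least $(N-d-2)\delta$. The ratio of the two bounds tends to $1$ as $N\to\infty$.

**Proposition 2 requires ordering by modulus.** Sample the same chain in equilibrium. The two-dimensional model that keeps the eigenvalues $1$ and $2\delta-1$ has score $1+(1-2\delta)^2>1+\delta^2$. Thus "largest eigenvalue" in the original statement must mean largest in modulus. The two readings agree when the spectrum is non-negative.

**The bound does not extend to non-negative models.** Mardt et al. (2020) optionally require $\boldsymbol\chi$, $\mathbf u$ and $\mathbf S$ all to be non-negative. Their proof of Proposition 1 does not impose this constraint, and the bound fails under it.

Consider the walk on $\mathbb Z/5$ with weight $g=(1+\sqrt5)/2$ for staying and weight $1$ for each neighbor, sampled in equilibrium. Its eigenvalues $(g+2\cos(2\pi k/5))/(g+2)$ vanish for $k=2,3$. For $d=3$, the bound (6) therefore demands an exact four-dimensional model.

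A non-negative such model would write $p_\tau$ as a sum of four non-negative matrices of rank at most one. One summand would be positive at two different positions $(i,i+1)$ and $(j,j+1)$, labeled so that $j-i\in\{1,2\}$ modulo $5$. It would then be positive at $(i,j+1)$, where $p_\tau$ vanishes, a contradiction. This is the standard rectangle-covering argument for the slack matrix of a pentagon (see Vandaele et al., 2015). Agarwal et al. (2020) use slack matrices for a similar separation in Markov decision processes.

## 6. Conclusion

Once the density ratio $\mu/\rho_1$ lies in the span of the features, a reversible deep Koopman model can reproduce a spectral truncation of the equilibrium dynamics. Non-equilibrium sampling then enters the error bound only through the norms of two inclusion maps, and this proves the universal approximation theorem. Like the original result, the statement concerns exact expectations and freely chosen features. It does not address finite samples, networks of fixed size or the convergence of training.

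## 7. Appendix

### 7.1 The model and its normalization

One construction serves both propositions. Assume (5) and put $w=\mu/\rho_1$, so that $0<w\le C_1$. Take any features in $L^2(\mu)$ whose span contains $w,\varphi_1,\dots,\varphi_d$. Write

$$
w=\boldsymbol\chi^T\mathbf u,\qquad \varphi_i=\boldsymbol\chi^T\mathbf r_i,\qquad\text{and set}\qquad \mathbf S=\sum_{i\le d}\lambda_i\,\mathbf r_i\mathbf r_i^T .
$$

Then $\mathbf S$ is symmetric, and (5) gives $\chi_a\in L^2(\rho_0)$ and $\gamma_a=w\chi_a\in L^2(\rho_1)$. Since $\boldsymbol\gamma\rho_1=\boldsymbol\chi\mu$, equation (2) reads

$$
\hat{\mathcal K}f=\sum_{i\le d}\lambda_i\langle\varphi_i,f\rangle_\mu\,\varphi_i,\qquad\text{that is,}\qquad \hat{\mathcal K}=J_0\mathcal K_\mu PJ_1 . \tag{8}
$$

If $\boldsymbol\chi^T\mathbf 1\equiv1$, choose $\mathbf r_1=\mathbf 1$. The other two conditions in (3) then hold, because $\mathbb E_{\rho_1}[w]=1$ and

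$$
\mathbf S\,\mathbb E_{\rho_1}[\boldsymbol\gamma]=\sum_{i\le d}\lambda_i\langle\varphi_i,1\rangle_\mu\,\mathbf r_i=\mathbf 1 .
$$

The stationary density of the model is $w\rho_1=\mu$.

### 7.2 Proof of Proposition 1

Apply Appendix 7.1 to the $d+1$ features

$$
\boldsymbol\chi=\big(1-w-\varphi_2-\dots-\varphi_d,\ \varphi_2,\ \dots,\ \varphi_d,\ w\big)^T,
$$

which sum to one. Subtracting (8) from $\mathcal K=J_0\mathcal K_\mu J_1$ gives (7). The middle factor of (7) is diagonal in the basis $(\varphi_i)$, with entries $0,\dots,0,\lambda_{d+1},\lambda_{d+2},\dots$. By (1),

$$
\|\mathcal K-\hat{\mathcal K}\|_{\rm HS}^2\le\|J_0\|^2\,\|\mathcal K_\mu(I-P)\|_{\rm HS}^2\,\|J_1\|^2\le C_0C_1\sum_{i>d}\lambda_i^2 .
$$

If the sum is infinite, (6) holds for every model. Otherwise $\|\mathcal K\|_{\rm HS}<\infty$, since $\hat{\mathcal K}$ has finite rank. By (4), the squared error of every model then equals $\|\mathcal K\|_{\rm HS}^2-\mathcal R_E$, so a model with at least the same score has at most the same error. ∎

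**Remark on fuzzy state assignments.** The bound also holds for a maximizer among models with $\boldsymbol\chi\ge0$, as long as $\mathbf S$ may have either sign. Replace $\varphi_2,\dots,\varphi_d$ in Appendix 7.1 by bounded functions $f_i$ of $\mu$-mean zero. Use the features $\varepsilon(f_i+\|f_i\|_\infty)$, $\varepsilon w$, and one minus their sum. These are non-negative for small $\varepsilon>0$, and the check of (3) is unchanged. As $f_i\to\varphi_i$ in $L^2(\mu)$, the model operators converge to (8) in Hilbert–Schmidt norm. Hence the infimum of the squared error over this class is at most the right side of (6).

### 7.3 Proof of Proposition 2

The upper bound is the classical low-rank bound of Schmidt (1907), which we prove by the weighting argument of Fan (1949).

Let $Q$ be the orthogonal projection onto the span of the features, and put $q_j=\|Q\varphi_j\|_\mu^2$. Then $0\le q_j\le1$ and $\sum_jq_j=\operatorname{rank}Q\le d$. Since $\hat{\mathcal K}\varphi_j$ lies in the range of $Q$, its squared distance from $\lambda_j\varphi_j$ is at least $\lambda_j^2(1-q_j)$. Taking $e_j=\varphi_j$ in (4) gives

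$$
\mathcal R_E\le\sum_j\lambda_j^2q_j\le d\lambda_d^2+\sum_j(\lambda_j^2-\lambda_d^2)\,q_j\le d\lambda_d^2+\sum_{j\le d}(\lambda_j^2-\lambda_d^2)=\sum_{j\le d}\lambda_j^2 .
$$

In equilibrium $w=1=\varphi_1$, so Appendix 7.1 applies to any features spanning $\operatorname{span}(\varphi_1,\dots,\varphi_d)$. It gives $\hat{\mathcal K}=\mathcal K_\mu P$, for which the sum in (4) equals $\sum_{j\le d}\lambda_j^2$. ∎

### 7.4 Relationship to the original proof

The operator (8) is the one used by Mardt et al. (2020). To estimate its error, they expand $p_\tau(x,y)$ in an infinite bilinear series and express the Hilbert–Schmidt norm as a weighted double integral, a formula from Wu and Noé (2020). They then square the tail of the series and integrate out one variable at a time, changing the measure before each use of orthonormality. Here those steps are replaced by (7) and the elementary inequality (1).

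Three further points are covered above that the original proof does not spell out:

- The step from largest score to smallest error is implicit there. It follows from (4).
- The upper bound in Proposition 2 is quoted there from VAMP theory. It is proved in Appendix 7.3.
- The features $(\varphi_1,\dots,\varphi_d,w)$ used there satisfy the first and third conditions of (3) only after a change of basis. Appendix 7.1 works for any spanning set, so it supplies the normalization and also replaces their separate construction for Proposition 2.
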